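\documentclass[12pt]{article}
\usepackage[textwidth=16cm, textheight=22cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\setF}{\mathcal F(m,\kappa,\eps)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The Analytic Hierarchy Process, Max Algebra and Almost Commuting Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the max-algebraic approach to the Analytic Hierarchy Process, commuting comparison matrices admit a weight vector that is optimal for all criteria at once. We determine how much of this survives when the matrices only almost commute. Suppose that, on a logarithmic scale, $m$ reciprocal matrices have inconsistency at most $\kappa$ and commute in pairs up to an error $\eps\le\kappa$, and put $m_*=\min\{m,1+\kappa/\eps\}$. We prove that some vector is optimal for every criterion up to $O(\sqrt{\kappa\eps}\,\ln m_*)$, and that some vector is a common max eigenvector up to $O(\sqrt{m_*\kappa\eps})$. Neither bound depends on the number of alternatives, and both are sharp up to absolute constants for all $m$, $\kappa$ and $\eps$. We also show that two almost commuting reciprocal matrices can be far from every commuting pair.
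\end{abstract}

\section{Introduction}
\label{sec:intro}

In Saaty's analytic hierarchy process (AHP) \cite{Saaty}, $n$ alternatives are compared in pairs under each of $m$ criteria. The judgements for one criterion form a positive matrix $A$ with $a_{ij}a_{ji}=1$, called a \emph{symmetrically reciprocal} matrix ({\it SR}-matrix). Its entries are usually taken between $1/9$ and $9$. The task is to extract a positive weight vector $x$ whose ratios $x_i/x_j$ reflect the judgements.

Elsner and van den Driessche \cite{ED1,ED2} proposed to minimise the largest relative error, which amounts to minimising
\[
e_A(x)=\max_{i,j}a_{ij}x_j/x_i .
\]
The minimum is the eigenvalue $\mu(A)$ of $A$ in the max algebra, where $(A\otimes B)_{ij}=\max_k a_{ik}b_{kj}$. The minimisers are the subeigenvectors, that is, the positive solutions of $A\otimes x\le\mu(A)x$. The number $\ln\mu(A)$ measures the inconsistency of the judgements.

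Benek Gursoy, Mason and Sergeev \cite{BMS} carried this approach over to several criteria. They call a vector \emph{globally optimal} if it minimises all of $e_{A_1},\dots,e_{A_m}$, and they link the existence of such a vector to commutativity. If the matrices commute in pairs, they have a common max eigenvector by a theorem of Katz, Schneider and Sergeev \cite{KSS}, and this vector is globally optimal. For $n=3$, commutativity is also necessary \cite[Theorem 3.3]{BMS}. Judgements are never exact, however, and a small revision can destroy both properties.

\begin{example}
\label{ex:intro}
For $s\in\{8,9\}$, consider the {\it SR}-matrices
\[
A=\begin{bmatrix}1&4&2\\ 1/4&1&4\\ 1/2&1/4&1\end{bmatrix},\qquad
B=\begin{bmatrix}1&1&s\\ 1&1&1\\ 1/s&1&1\end{bmatrix}.
\]
Their products are
\[
A\otimes B=\begin{bmatrix}4&4&s\\ 1&4&4\\ 1/2&1&s/2\end{bmatrix},\qquad
B\otimes A=\begin{bmatrix}s/2&4&s\\ 1&4&4\\ 1/2&1&4\end{bmatrix}.
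\]
For $s=8$ the matrices commute, and $(4,2,1)^T$ is globally optimal. For $s=9$ the products agree only up to a factor $9/8$, and there is no globally optimal vector.
\end{example}

We ask whether almost commuting {\it SR}-matrices always admit an almost globally optimal vector, with an error that stays small however many alternatives and criteria there are.

Questions of this type have a long history over the complex numbers. Bernstein \cite{Bernstein} studied approximate common eigenvectors of almost commuting matrices. Lin \cite{Lin} proved that two almost commuting Hermitian contractions are close to a commuting Hermitian pair, uniformly in the dimension, and Kachkovskiy and Safarov \cite{KS} obtained the optimal square-root estimate. The max-algebraic work that we know of concerns exact relations. Common eigenvectors of commutative and nilpotent semigroups are treated in \cite{KSS,SLS}, and the set of commuting pairs in \cite{LP,MT}. Krivulin \cite{Krivulin} computes the Pareto frontier of a given pair of comparison matrices; our aim is instead to bound the conflict between the criteria by the commutators alone.

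Suppose that $\ln\mu(A_a)\le\kappa$ for every criterion $a$, and that corresponding entries of $A_a\otimes A_b$ and $A_b\otimes A_a$ differ by a factor of at most $\exp(\eps)$, where $0<\eps\le\kappa$. On the usual scale one can take $\kappa=\ln 9$. Put $m_*=\min\{m,1+\kappa/\eps\}$. We solve three problems.

First, we determine how close to globally optimal a vector can be guaranteed to be. Up to absolute constants, the worst-case loss on the logarithmic scale is
\[
\sqrt{\kappa\eps}\,\ln m_*
\]
(Theorem \ref{thm:main1}). This tends to zero with $\eps$, uniformly in both $n$ and $m$. Most of the work lies in showing that the logarithm is necessary.

The second problem is the same question for max eigenvectors. Here the worst-case error has order
\[
\sqrt{m_*\kappa\eps}
\]
(Theorem \ref{thm:main2}), which does not tend to zero uniformly in $m$. Thus, for many criteria, global optimality is stable although the common eigenvector theorem from which it was deduced is not.

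Third, we show that the analogue of Lin's theorem fails for pairs of {\it SR}-matrices (Theorem \ref{thm:lin}). Even for two criteria, then, our estimates cannot be obtained by passing to nearby commuting matrices. We return to Example \ref{ex:intro} at the end of Section \ref{sec:global}.

\section{Notation and Mathematical Background}
\label{sec:prelim}

From now on we take entrywise natural logarithms. Matrices and vectors have finite real entries, and an {\it SR}-matrix is a real skew-symmetric matrix. We write $A(i,j)$ for the entries of $A$ and omit the sign $\otimes$, so that
\[
(AB)(i,j)=\max_k\bigl(A(i,k)+B(k,j)\bigr),\qquad (Ax)_i=\max_j\bigl(A(i,j)+x_j\bigr).
\]
Powers refer to this product, and $\oplus$ is the entrywise maximum. The signs $+$ and $-$ have their ordinary entrywise meaning; a scalar added to a matrix or vector is added to every entry. The vector of zeros is $\zero$. For a matrix or vector $Z$, we write $\max Z$ and $\min Z$ for its extreme entries, $\|Z\|$ for the largest modulus of an entry, and $\osc Z=\max Z-\min Z$. The error function becomes $e_A(x)=\max(Ax-x)$.

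Multiplication is monotone and distributes over $\oplus$, and multiplying by a fixed matrix on either side does not increase distances in $\|\cdot\|$. Moreover,
\begin{equation}
\label{eq:osc}
\osc(Ax)\le\osc A,\qquad \osc(A\oplus B)\le\max\{\osc A,\osc B\}.
\end{equation}

Let $\lambda(A)$ be the largest arithmetic mean of the entries of $A$ along a cycle; this is the logarithmic form of $\mu$. We use the following standard facts \cite{BCOQ,Butkovic}. There is a real vector $x$ with $Ax=x+\lambda(A)$. For every real $x$,
\begin{equation}
\label{eq:CW}
\min(Ax-x)\le\lambda(A)\le\max(Ax-x).
\end{equation}
In particular, $\lambda(A)=\min_x e_A(x)$ and $\lambda(A^k)=k\lambda(A)$. If $A$ has order $n\ge2$ and $\lambda(A)=0$, then the Kleene star $A^*=I\oplus A\oplus\dots\oplus A^{n-1}$, where $I$ is the max-plus identity, is real and satisfies $A^*A^*=A^*$.

Each column of $A^k$ has oscillation at most $\osc A$ and contains a diagonal entry, which is at most $k\lambda(A)$. Hence
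\begin{equation}
\label{eq:power}
k\lambda(A)\le\max A^k\le k\lambda(A)+\osc A\qquad(k\ge1).
\end{equation}

Let $\Psi=(A_1,\dots,A_m)$, $m\ge2$, be a family of real matrices of order $n\ge2$; repetitions are allowed. Following \cite{BMS}, put $\hat A_a=A_a-\lambda(A_a)$ and $\hat S=\bigoplus_a\hat A_a$. Define
\begin{align*}
\eps(\Psi)&=\max_{a,b}\|A_aA_b-A_bA_a\|, &
\kappa(\Psi)&=\max_a\lambda(A_a),\\
\gamma(\Psi)&=\min_x\max_a\bigl(e_{A_a}(x)-\lambda(A_a)\bigr), &
\delta(\Psi)&=\min_x\max_a\|\hat A_ax-x\|.
\end{align*}
The function minimised in $\gamma(\Psi)$ is $e_{\hat S}$, so
\[
\gamma(\Psi)=\lambda(\hat S).
\]
The minimum in $\delta(\Psi)$ exists because the function is continuous, is unchanged when a scalar is added to $x$, and tends to infinity with $\osc x$. We have $0\le\gamma(\Psi)\le\delta(\Psi)$. A globally optimal vector exists exactly when $\gamma(\Psi)=0$, and a common eigenvector exists exactly when $\delta(\Psi)=0$.

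Adding a scalar to a member of $\Psi$ does not affect $\eps$, $\gamma$ or $\delta$. Multiplying all entries by $t>0$ multiplies all four quantities by $t$. A simultaneous \emph{diagonal scaling} $A_a(i,j)\mapsto A_a(i,j)+u_j-u_i$ preserves all four, as well as the {\it SR} property. Finally, exchanging two adjacent factors in a product of members of $\Psi$ changes the product by at most $\eps(\Psi)$ in norm.

The next two propositions let us pass between {\it SR}-matrices of bounded inconsistency and general matrices of bounded oscillation.

\begin{proposition}
\label{pro:bounded}
Let $\Psi$ consist of {\it SR}-matrices, with $\kappa(\Psi)\le\kappa$ and $\eps(\Psi)\le\eps$. After a simultaneous diagonal scaling, $\osc A_a\le10\kappa+2\eps$ for all $a$.
\end{proposition}
\begin{proof}
Scale by an eigenvector of $A=A_1$. Then $\max A\le\kappa$, and so $\|A\|\le\kappa$. Let $B$ be any member of the scaled family and let $B(p,q)=\|B\|$ be its largest entry. For every $k$,
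\[
B(p,q)+B(q,k)+B(k,p)\le\lambda(B^3)\le3\kappa .
\]
Since $B(k,p)\ge-\|B\|$, this gives $B(q,k)\le3\kappa$. Hence $(BA)(q,q)\le4\kappa$, whereas $(AB)(q,q)\ge A(q,p)+B(p,q)\ge\|B\|-\kappa$. It follows that $\|B\|\le5\kappa+\eps$.
\end{proof}

\begin{proposition}
\label{pro:lift}
Let $M_1,\dots,M_m$ be real matrices of order $n$ with $\osc M_a\le R$. There are {\it SR}-matrices $A_1,\dots,A_m$ of order $3^mn$ with $\|A_a\|\le2R$ such that the two families have the same values of $\eps$, $\gamma$ and $\delta$.
\end{proposition}
\begin{proof}
By adding scalars, arrange that all entries of the $M_a$ lie in $[R,2R]$. Index the new matrices by pairs $(g,i)$ with $g\in\ZZ_3^m$ and $1\le i\le n$, and put
\begin{equation}
\label{eq:lift}
A_a\bigl((g,i),(h,j)\bigr)=
\begin{cases}
M_a(i,j)&\text{if }h_a-g_a=1,\\
0&\text{if }h_a-g_a=0,\\
-M_a(j,i)&\text{if }h_a-g_a=-1.
\end{cases}
\end{equation}
These matrices are skew-symmetric, and $\|A_a\|\le2R$.

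Let $a\ne b$, and consider the term of $(A_aA_b)((g,i),(h,j))$ with intermediate index $(f,k)$. If $f_a=g_a+1$ and $f_b=h_b-1$, it equals $M_a(i,k)+M_b(k,j)\ge2R$. Such an $f$ exists because $a\neq b$. For any other $f$, one summand is nonpositive and the term is at most $2R$. Therefore
\[
(A_aA_b)\bigl((g,i),(h,j)\bigr)=(M_aM_b)(i,j),
\]
and $\eps$ is preserved.

Define maps $y\mapsto\tilde y$ and $x\mapsto\bar x$ between the two spaces of vectors by $\tilde y_{(g,i)}=y_i$ and $\bar x_i=\max_gx_{(g,i)}$. The maximum of \eqref{eq:lift} over $g$ alone, or over $h$ alone, is $M_a(i,j)$. Thus
\[
A_a\tilde y=\widetilde{M_ay},\qquad \overline{A_ax}=M_a\bar x .
\]
The first identity, applied to an eigenvector, gives $\lambda(A_a)=\lambda(M_a)$. Both maps are monotone and commute with the addition of scalars. They therefore transfer each of the inequalities $\hat A_ax\le x+t$ and $\hat A_ax\ge x-t$ from either family to the other. Hence $\gamma$ and $\delta$ are preserved.
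\end{proof}

For $m\ge2$ and $0<\eps\le\kappa$, let $\setF$ be the class of all families of $m$ {\it SR}-matrices, of any common order, with $\kappa(\Psi)\le\kappa$ and $\eps(\Psi)\le\eps$. When discussing this class we write
\[
r=\kappa/\eps\ge1,\qquad m_*=\min\{m,1+r\}\ge2 .
\]

\section{Almost Globally Optimal Solutions}
\label{sec:global}

In this section we determine the worst-case size of $\gamma(\Psi)$. The first two subsections give upper and lower bounds for general real matrices, and the third applies them to {\it SR}-matrices.

\subsection{Approximate Common Subeigenvectors of General Matrices}

We start with an estimate that involves the order of the matrices but not the size of their entries. Its proof adapts the invariant cone argument of \cite[Theorem 3.2]{KSS}.

\begin{proposition}
\label{pro:linear}
Every family $\Psi$ of real matrices of order $n$ satisfies $\gamma(\Psi)\le(n-1)\eps(\Psi)$.
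\end{proposition}
\begin{proof}
Write $\eps=\eps(\Psi)$. We first show that if $\|PQ-QP\|\le\eps$, then some $x$ satisfies
\begin{equation}
\label{eq:two}
e_P(x)=\lambda(P),\qquad e_Q(x)\le\lambda(Q)+(n-1)\eps .
\end{equation}
We may assume $\lambda(P)=\lambda(Q)=0$. Exchanging factors gives $P^*Q\le QP^*+(n-1)\eps$. Take $x$ and $\nu$ with $P^*Qx=x+\nu$. Then $P^*x=x$, so $Px\le x$, and
\[
Qx\le P^*Qx=x+\nu\le Qx+(n-1)\eps .
\]
By \eqref{eq:CW}, $\nu-(n-1)\eps\le\min(Qx-x)\le0$. As $e_Q(x)\le\nu$, this proves \eqref{eq:two}.

By distributivity, the hypothesis holds for $P=\hat A_1\oplus\dots\oplus\hat A_{k-1}$ and $Q=\hat A_k$. Hence $\lambda(P\oplus Q)\le\max\{\lambda(P),(n-1)\eps\}$, and induction on $k$ completes the proof.
\end{proof}

Example \ref{ex:linear} will show that linear growth in $n$ is unavoidable here. When the oscillations are bounded, $n$ can be removed altogether.

\begin{theorem}
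\label{thm:upper1}
Let $\osc A_a\le R$ for all $a$, and let $\eps(\Psi)\le\eps$. For every integer $N\ge1$,
\[
\gamma(\Psi)\le\frac RN+\bigl\lceil\log_2\min\{m,N\}\bigr\rceil\Bigl(\frac{2R}{N}+\frac{N\eps}{4}\Bigr).
\]
\end{theorem}
\begin{proof}
For nonempty $J\subseteq\{1,\dots,m\}$, put $S_J=\bigoplus_{a\in J}\hat A_a$ and $\gamma_J=\lambda(S_J)$. By \eqref{eq:osc}, $\osc S_J\le R$. By distributivity, any two of these matrices commute up to $\eps$.

Let $P=S_J$, $Q=S_{J'}$ and $g=\max\{\gamma_J,\gamma_{J'}\}$. The matrix $(P\oplus Q)^N$ is the maximum of all products of $N$ factors equal to $P$ or $Q$. A product with $k$ factors $P$ can be turned into $P^kQ^{N-k}$ by at most $k(N-k)\le N^2/4$ exchanges. By \eqref{eq:power}, the entries of $P^kQ^{N-k}$ are at most $Ng+2R$. Thus $N\lambda(P\oplus Q)\le Ng+2R+N^2\eps/4$, that is,
\[
\gamma_{J\cup J'}\le\max\{\gamma_J,\gamma_{J'}\}+\frac{2R}N+\frac{N\eps}4 .
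\]
Since $\gamma_J=0$ when $|J|=1$, repeated halving gives
\begin{equation}
\label{eq:halving}
\gamma_J\le\lceil\log_2|J|\rceil\Bigl(\frac{2R}N+\frac{N\eps}4\Bigr).
\end{equation}

The largest entry of $\hat S^N$ comes from a single product of $N$ normalised matrices. The set $J$ of indices used in this product has at most $\min\{m,N\}$ elements. By \eqref{eq:power},
\[
N\gamma(\Psi)\le\max\hat S^N=\max S_J^N\le N\gamma_J+R .
\]
Now apply \eqref{eq:halving}.
\end{proof}

\subsection{Functions on Words and a Lower Bound}

We now show that the logarithm in Theorem \ref{thm:upper1} is necessary. The plan is to prescribe the approximate size of every product, as a function of the word that indexes it, and then to find matrices with these products.

Words are finite sequences of letters from $\{1,\dots,m\}$, and $|w|$ is the length of $w$. Call a real function $\phi$ on words \emph{$(D,\eta)$-admissible} if it vanishes on the empty word and, for all words $u,v$ and letters $a,b$,
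\begin{gather}
0\le\phi(u)+\phi(v)-\phi(uv)\le D,\label{eq:cut}\\
|\phi(uabv)-\phi(ubav)|\le\eta.\label{eq:swap}
\end{gather}
The next construction is modelled on the realisation of a formal series from its Hankel matrix \cite{BR}, with residuation \cite{BCOQ} in place of linear algebra. An average over suffixes keeps the order finite.

\begin{lemma}
\label{lem:realise}
Let $\phi$ be $(D,\eta)$-admissible and let $\rho>0$. There are real square matrices $M_1,\dots,M_m$ such that:
\begin{itemize}
\item[(i)] $\|M_aM_b-M_bM_a\|\le\eta+\rho$ for all $a,b$;
\item[(ii)] for every word $w=w_1\dots w_\ell$ with $\ell\ge1$, all entries of $M_{w_1}\cdots M_{w_\ell}$ lie between $\phi(w)-2D-(\ell-1)\rho$ and $\phi(w)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a positive integer $L\ge D/\rho$. Rows and columns will be indexed by the words of length $L$. For such a word $u$, let $u^{(j)}$ be its suffix of length $j$. For an arbitrary word $v$, put
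\[
F_u(v)=\frac1L\sum_{j=0}^{L-1}\bigl(\phi(u^{(j)}v)-\phi(u^{(j)})\bigr).
\]
Then $F_u$ vanishes on the empty word, and $\phi(v)-D\le F_u(v)\le\phi(v)$ by \eqref{eq:cut}.

Given a letter $a$, let $z$ consist of the last $L$ letters of $ua$. Since $u^{(j)}a=z^{(j+1)}$, shifting the summation index gives
\[
F_u(av)-F_u(a)=F_z(v)+\frac1L\bigl(\phi(zv)-\phi(z)-\phi(v)\bigr).
\]
Hence, for every word $v$,
\begin{equation}
\label{eq:cocycle}
F_z(v)-\rho\le F_u(av)-F_u(a)\le F_z(v).
\end{equation}

For each nonempty word $w$, define a matrix $H_w$ by
\[
H_w(u,u')=\inf_v\bigl(F_u(wv)-F_{u'}(v)\bigr),
\]
where $v$ runs over all words, including the empty one. Each term is at least $\phi(wv)-D-\phi(v)\ge\phi(w)-2D$, and the term for the empty word is at most $\phi(w)$. So
\begin{equation}
\label{eq:Hsize}
\phi(w)-2D\le H_w(u,u')\le\phi(w).
\end{equation}
We claim that
\begin{equation}
\label{eq:Hprod}
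H_{aw}-\rho\le H_aH_w\le H_{aw}.
\end{equation}
For all indices $u,u',u''$ and every word $v$,
\begin{align*}
H_a(u,u'')+H_w(u'',u')&\le\bigl(F_u(awv)-F_{u''}(wv)\bigr)+\bigl(F_{u''}(wv)-F_{u'}(v)\bigr)\\
&=F_u(awv)-F_{u'}(v),
\end{align*}
which gives the upper bound. For the lower bound, use the intermediate index $z$ defined above. By \eqref{eq:cocycle},
\[
H_a(u,z)\ge F_u(a)-\rho,\qquad H_w(z,u')\ge H_{aw}(u,u')-F_u(a).
\]
Adding these proves the claim.

Take $M_a=H_a$. By \eqref{eq:swap}, $\|H_{ab}-H_{ba}\|\le\eta$, so (i) follows from \eqref{eq:Hprod}. By induction, \eqref{eq:Hprod} also gives $H_w-(\ell-1)\rho\le M_{w_1}\cdots M_{w_\ell}\le H_w$, and (ii) follows from \eqref{eq:Hsize}.
\end{proof}

We need an admissible function that stays bounded on the powers of each letter and grows quickly on well mixed words. We take the entropy of the local letter frequencies, summed over all positions. Entropy potentials play a similar part in the lower bounds for transposing a matrix in two-level storage due to Floyd \cite{Floyd} and to Aggarwal and Vitter \cite{AV}. We measure the frequencies through a two-sided exponential window, because this makes their logarithms Lipschitz.

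\begin{lemma}
\label{lem:entropy}
Let $m,N\ge2$ be integers and put $k=\min\{m,N\}$. There is an $(8N,2/N)$-admissible function $\phi$ such that:
\begin{itemize}
\item[(i)] $\phi(a^\ell)\le16N$ for every letter $a$ and every $\ell\ge1$;
\item[(ii)] $\phi(w)\ge|w|\ln(2k/3)$ whenever $w$ is a power of the word $12\dots m$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $q=\exp(-1/N)$ and
\[
K(t)=\frac{1-q}{1+q}\,q^{|t|}\quad(t\in\ZZ),\qquad \omega(x)=-x\ln x,\quad\omega(0)=0 .
\]
Then $\sum_tK(t)=1$, and
\begin{equation}
\label{eq:tails}
\sum_{s\ge t}K(s)\le q^t\quad(t\ge1),\qquad \sum_{t\ge1}q^{t/2}=\frac1{\exp(1/(2N))-1}\le2N .
\end{equation}
Write the word $w$ on consecutive integer positions, and define
\[
p_a(t)=\sum_{s:\,w_s=a}K(t-s),\qquad \phi(w)=\sum_{t\in\ZZ}\sum_{a=1}^m\omega\bigl(p_a(t)\bigr).
\]
We call $p_a$ the density of $a$. The series converges because the densities decay exponentially, and its value does not depend on where the word is placed. Since $\ln(1+z)\le\sqrt z$, we have
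\begin{equation}
\label{eq:omega}
0\le\omega(x)+\omega(y)-\omega(x+y)=x\ln\Bigl(1+\frac yx\Bigr)+y\ln\Bigl(1+\frac xy\Bigr)\le2\sqrt{xy}
\end{equation}
for $x,y>0$. The two bounds also hold when $xy=0$.

We prove \eqref{eq:cut}. Place $uv$ so that $u$ ends at position $0$. Let $x_a,y_a$ be the densities coming from $u$ and $v$, and put $X=\sum_ax_a$ and $Y=\sum_ay_a$. By \eqref{eq:omega} and the Cauchy--Schwarz inequality,
\[
0\le\phi(u)+\phi(v)-\phi(uv)\le2\sum_t\sqrt{X(t)Y(t)} .
\]
Both $X$ and $Y$ are at most $1$. Also $X(t)\le q^t$ for $t\ge1$, and $Y(t)\le q^{1-t}$ for $t\le0$. By \eqref{eq:tails}, the right-hand side is at most $8N$.

We prove \eqref{eq:swap}. Exchanging two distinct adjacent letters changes only their two densities. For either letter, let $p$ and $p'$ be its density before and after the exchange. Then $p'(t)-p(t)=K(t-s')-K(t-s)$, where $|s-s'|=1$. As $p$ is a nonempty sum of translates of $K$, it is positive and $|\ln p(t+1)-\ln p(t)|\le1/N$. By the concavity of $\omega$,
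\begin{align*}
\sum_t\bigl(\omega(p'(t))-\omega(p(t))\bigr)
&\le-\sum_t\bigl(1+\ln p(t)\bigr)\bigl(K(t-s')-K(t-s)\bigr)\\
&=\sum_tK(t)\bigl(\ln p(t+s)-\ln p(t+s')\bigr)\le\frac1N .
\end{align*}
These series converge absolutely, since $|\ln p|$ grows at most linearly. An exchange therefore increases $\phi$ by at most $2/N$, and the same holds for the reverse exchange.

We prove (i). Place $a^\ell$ on the positions $1,\dots,\ell$ and write $p=p_a$. Taking $y=1-x$ in \eqref{eq:omega} gives $\omega(p)\le2\sqrt{p(1-p)}$. We have $p(t)\le q^{1-t}$ for $t\le0$ and $p(t)\le q^{t-\ell}$ for $t>\ell$. For $1\le t\le\ell$, we have $1-p(t)\le q^t+q^{\ell+1-t}$. Hence $\phi(a^\ell)\le8\sum_{t\ge1}q^{t/2}\le16N$.

We prove (ii). The occurrences of $a$ lie in one residue class modulo $m$. For each $t$ there is thus some $j$ with $0\le j<m$ such that
\[
p_a(t)\le\frac{1-q}{1+q}\cdot\frac{q^j+q^{m-j}}{1-q^m}
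\le\frac{1-q}{1+q}\cdot\frac{1+q^m}{1-q^m}
=\tanh\frac1{2N}\,\coth\frac m{2N}.
\]
Using $\tanh x\le x$ and $\coth x\le1+1/x$, we get $p_a(t)\le\frac1{2N}+\frac1m\le\frac3{2k}$. So $\omega(p_a(t))\ge p_a(t)\ln(2k/3)$, and it remains to note that $\sum_{t,a}p_a(t)=|w|$.
\end{proof}

\begin{proposition}
\label{pro:lower1}
For all integers $m,N\ge2$, there is a family $\Phi=(M_1,\dots,M_m)$ of real matrices with
\[
\osc M_a\le16N,\qquad\eps(\Phi)\le\frac3N,\qquad\gamma(\Phi)\ge\frac13\ln\min\{m,N\}.
\]
\end{proposition}
\begin{proof}
Let $k=\min\{m,N\}$. Since $k^{2/3}>3/2$, we can choose $0<\rho\le1/N$ with $\ln(2k/3)-\rho\ge\frac13\ln k$. Apply Lemma \ref{lem:realise} to the function of Lemma \ref{lem:entropy}. This gives the first two bounds.

The entries of $M_a^\ell$ are at most $16N$ for all $\ell$, so $\lambda(M_a)\le0$ by \eqref{eq:power}. Therefore $\hat M_a\ge M_a$, and $\gamma(\Phi)\ge\lambda(S)$, where $S=\bigoplus_aM_a$. When $m$ divides $\ell$, the product indexed by $(12\dots m)^{\ell/m}$ shows that
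\[
\max S^\ell\ge\ell\bigl(\ln(2k/3)-\rho\bigr)-16N .
\]
Letting $\ell\to\infty$ in \eqref{eq:power} gives $\lambda(S)\ge\frac13\ln k$.
\end{proof}

\subsection{{\it SR}-matrices and Almost Globally Optimal Solutions}

We can now answer the first of our three questions.

\begin{theorem}
\label{thm:main1}
For all $m\ge2$ and $0<\eps\le\kappa$,
\[
\frac1{576}\sqrt{\kappa\eps}\,\ln m_*\le\sup_{\Psi\in\setF}\gamma(\Psi)\le40\sqrt{\kappa\eps}\,\ln m_* .
\]
The lower bound holds even for families with all entries in $[-\kappa,\kappa]$.
\end{theorem}
\begin{proof}
By Proposition \ref{pro:bounded}, we may apply Theorem \ref{thm:upper1} with $R=12\kappa$. Take $N=\lceil10\sqrt r\rceil\le11\sqrt r$. Then
\[
\frac RN\le1.2\sqrt{\kappa\eps},\qquad \frac{2R}N+\frac{N\eps}4\le5.15\sqrt{\kappa\eps}.
\]
Also $N\le(1+r)^4$, so $\min\{m,N\}\le m_*^4$ and $\lceil\log_2\min\{m,N\}\rceil\le5\log_2m_*$. Hence $\gamma(\Psi)\le27\sqrt{\kappa\eps}\,\log_2m_*$, which implies the upper bound.

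For the lower bound, take $N=\lceil\sqrt r\rceil+1$, so that $N\geq2$ and $\sqrt{1+r}\le N\le3\sqrt r$. Apply Proposition \ref{pro:lift} to the family of Proposition \ref{pro:lower1}, and multiply all entries by $t=\sqrt{\kappa\eps}/96$. The resulting family $\Psi$ of {\it SR}-matrices has entries of modulus at most $32Nt\le\kappa$, and $\eps(\Psi)\le3t/N\le\eps$. Finally,
\[
\gamma(\Psi)\ge\frac t3\ln\min\{m,N\}\ge\frac t6\ln m_* .\qedhere
\]
\end{proof}

\begin{remark}
The remaining range $\eps>\kappa\ge0$ is simple. Proposition \ref{pro:bounded} and the choice $x=\zero$ give $\gamma\le\delta\le12\eps$. The two $2\times2$ {\it SR}-matrices with $(1,2)$ entries $0$ and $\eps$ have $\kappa(\Psi)=0$, $\eps(\Psi)=\eps$ and $\gamma(\Psi)=\eps/2$. So both worst-case errors have order $\eps$ in this range.
\end{remark}

The following example shows that, without a bound on $\kappa(\Psi)$, Proposition \ref{pro:linear} has the right order even for two {\it SR}-matrices.

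\begin{example}
\label{ex:linear}
Let $k\ge4$ be even, take indices modulo $k$, and put $c_i=-\min\{i,k-i\}$ for $0\le i<k$. Writing $[\,\cdot\,]$ for the indicator of a condition, define
\[
P(i,j)=-k^2[j\ne i+1],\qquad Q(i,j)=\max\{c_i,c_{j+1}\}-k^2[j\ne i-1].
\]
Row $i$ of $Q$ has maximum $c_i$, and column $j$ has maximum $c_{j+1}$. It follows that
\begin{align*}
(PQ)(i,j)&=Q(i+1,j)=\max\{c_{i+1},c_{j+1}\}-k^2[i\ne j],\\
(QP)(i,j)&=Q(i,j-1)=\max\{c_i,c_j\}-k^2[i\ne j],
\end{align*}
so $\|PQ-QP\|\le1$. Clearly $\lambda(P)=0$. In $Q$, the cycle formed by the edges $i\to i-1$ has mean $-k/4$, and every other cycle has mean at most $-k$. Thus $\lambda(Q)=-k/4$ and $\hat Q(0,k-1)+\hat P(k-1,0)=k/4$, which gives $\lambda(\hat P\oplus\hat Q)\ge k/8$. Proposition \ref{pro:lift} now yields two {\it SR}-matrices of order $n=9k$ with $\eps(\Psi)\le1$ and $\gamma(\Psi)\ge n/72$.
\end{example}

For three alternatives, the equivalence between commutativity and global optimality has a quantitative form in both directions.

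\begin{proposition}
Every family $\Psi$ of $3\times3$ {\it SR}-matrices satisfies $\eps(\Psi)/8\le\gamma(\Psi)\le2\eps(\Psi)$.
\end{proposition}
\begin{proof}
The upper bound is Proposition \ref{pro:linear}. For the lower bound, scale so that $\gamma=\gamma(\Psi)$ is attained at $x=\zero$. For each $a$, one of the two cycles of length three has mean $\lambda(A_a)$. Its entries are at most $\lambda(A_a)+\gamma$, so each is within $2\gamma$ of $\lambda(A_a)$. Replace them by $\lambda(A_a)$, and the opposite entries by $-\lambda(A_a)$. The new {\it SR}-matrices have the globally optimal vector $\zero$, so they commute by \cite[Theorem 3.3]{BMS}. Each product of two matrices has changed by at most $4\gamma$, whence $\eps(\Psi)\le8\gamma$.
\end{proof}

No such lower bound holds for $n=4$, by \cite[Example 3.1]{BMS}.

\begin{example}[Example \ref{ex:intro} Revisited]
We return to multiplicative notation. Take $s=9$ and put $\theta=(9/8)^{1/6}$, so that $\mu(A)=2$ and $\mu(B)=2\theta^2$. Every positive $x$ satisfies
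\[
e_A(x)e_B(x)\ge a_{31}b_{13}=9/2=\theta^4\mu(A)\mu(B).
\]
The vector $x=(4\theta^2,2\theta,1)^T$ has $e_A(x)=\theta^2\mu(A)$ and $e_B(x)=\theta^2\mu(B)$. Thus $\eps(\Psi)=\ln(9/8)$ and $\gamma(\Psi)=\eps(\Psi)/3$. A discrepancy of $12.5\%$ between the products costs each criterion about $4\%$.
\end{example}

\section{Approximate Common Eigenvectors}
\label{sec:eigen}

The weight vector originally proposed in \cite{ED1} is a max eigenvector, and commuting matrices share one. We now find the worst-case size of $\delta(\Psi)$. The upper bound uses a max-algebraic counterpart of the averaging in the Markov--Kakutani fixed point theorem.

\begin{theorem}
\label{thm:upper2}
Let $\osc A_a\le R$ for all $a$, and let $\eps(\Psi)\le\eps$, where $\eps>0$. Then
\[
\delta(\Psi)\le\min\{R,\,17\sqrt{mR\eps}\}.
\]
\end{theorem}
\begin{proof}
We may assume that $\lambda(A_a)=0$ for all $a$. By \eqref{eq:osc} and \eqref{eq:CW},
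\begin{equation}
\label{eq:orbit}
\|A_a^\ell\zero\|\le R\qquad(\ell\ge0).
\end{equation}
In particular $\delta(\Psi)\le R$, which settles the case $m\eps>R$. Otherwise put
\[
T=\bigl\lfloor\sqrt{R/(m\eps)}\bigr\rfloor\ge1,\qquad\sigma=mT\eps ,
\]
so that $T\sigma\le R$.

First let $V$ be a nonempty product of at most $T$ members of $\Psi$. At most $(mT)^2/2$ exchanges turn $V^m$ into a product $U=A_1^{\ell_1}\cdots A_m^{\ell_m}$, so $\|V^m-U\|\le mR/2$. Since $\|PQ\zero\|\le\|P\zero\|+\|Q\zero\|$ for all $P$ and $Q$, \eqref{eq:orbit} gives $\|U\zero\|\le mR$. By \eqref{eq:CW}, $m|\lambda(V)|\le\|V^m\zero\|\le3mR/2$. If $\osc\xi\le R$, then $V\xi-\xi$ has oscillation at most $2R$, and $\lambda(V)$ lies between its extreme entries. Hence
\begin{equation}
\label{eq:short}
\|V\xi-\xi\|\le7R/2\qquad\text{whenever }\osc\xi\le R .
\end{equation}
This holds trivially for the empty product as well.

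Next, for $k\in\ZZ^m$ put $|k|=\sum_a|k_a|$, and let $\mathbf e_a$ be the $a$th unit vector. For $k$ in the ball $\mathcal B=\{k:|k|\le T\}$, define
\[
\xi_k=A_1^{T+k_1}\cdots A_m^{T+k_m}\zero .
\]
Then $\osc\xi_k\le R$. At most $mT$ factors precede the power of $A_a$ in this product, so
\begin{equation}
\label{eq:step}
\|A_a\xi_k-\xi_{k+\mathbf e_a}\|\le\sigma\qquad(k,\ k+\mathbf e_a\in\mathcal B).
\end{equation}
Let $k^+$ be the entrywise positive part of $k\in\mathcal B$. By adding unit vectors, and without leaving $\mathcal B$, we can reach $k^+$ from $0$ in $|k^+|$ steps and from $k$ in $|k|-|k^+|$ steps. Applying \eqref{eq:step} along both paths, and then \eqref{eq:short} twice, gives
\begin{equation}
\label{eq:spread}
\|\xi_k-\xi_0\|\le|k|\sigma+7R\le8R .
\end{equation}

Finally, put $t=8R/T$ and
\[
x=\bigoplus_{k\in\mathcal B}\bigl(\xi_k-t|k|\bigr).
\]
By \eqref{eq:spread}, the terms with $|k|=T$ are dominated by the term with $k=0$. So $x$ is also the maximum of the terms with $|k|<T$. For such $k$, both $k\pm\mathbf e_a$ lie in $\mathcal B$, and \eqref{eq:step} gives
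\begin{align*}
A_a\xi_k-t|k|&\le\xi_{k+\mathbf e_a}-t|k+\mathbf e_a|+t+\sigma\le x+t+\sigma,\\
\xi_k-t|k|&\le A_a\xi_{k-\mathbf e_a}-t|k-\mathbf e_a|+t+\sigma\le A_ax+t+\sigma .
\end{align*}
Maximising over $|k|<T$ yields $\|A_ax-x\|\le t+\sigma$ for all $a$. Since $T\ge\frac12\sqrt{R/(m\eps)}$, we have $t\le16\sqrt{mR\eps}$, while $\sigma\le\sqrt{mR\eps}$.
\end{proof}

\begin{proposition}
\label{pro:lower2}
For all integers $m\ge2$ and $T\ge1$, there is a family $\Phi=(M_1,\dots,M_m)$ of real matrices with
\[
\osc M_a\le2mT^2,\qquad\eps(\Phi)\le1,\qquad\delta(\Phi)\ge mT/8 .
\]
\end{proposition}
\begin{proof}
The indices will be the words of length $L=mT$. For such a word $v$, let $y_{a,j}(v)$ be the position of the $j$th occurrence of $a$, or $L+1$ if there are fewer than $j$ occurrences. Define a pseudometric by
\[
d(v,v')=\max_a\sum_{j=1}^{2T}|y_{a,j}(v)-y_{a,j}(v')|\le2mT^2 .
\]
Let $\tau_av$ consist of the first $L$ letters of $av$. With $f(y)=\min\{y+1,L+1\}$, we have
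\[
y_{a,1}(\tau_av)=1,\qquad y_{a,j+1}(\tau_av)=f(y_{a,j}(v)),\qquad y_{b,j}(\tau_av)=f(y_{b,j}(v))\quad(b\ne a).
\]
Hence $\tau_a$ does not increase $d$. The words $\tau_a\tau_bv$ and $\tau_b\tau_av$ differ only in the order of their first two letters, so their distance is at most $1$.

Put $M_a(v,v')=-d(v,\tau_av')$. For any $v$ and $z$, the minimum over $v'$ of $d(v,\tau_av')+d(v',z)$ is $d(v,\tau_az)$, attained at $v'=z$. By induction,
\[
(M_{a_1}\cdots M_{a_\ell})(v,v')=-d(v,\tau_{a_1}\cdots\tau_{a_\ell}v').
\]
The first two bounds follow. Also $\lambda(M_a)=0$, because $M_a\le0$ and $\tau_a$ fixes the word $a^L$.

Suppose that $M_ax\ge x-t$ for all $a$. Choose $v$ with $x_v=\max x$, and a letter $a$ that occurs at most $T$ times in $v$. Every word $\tau_a^{2T}v'$ begins with $2T$ copies of $a$, so
\[
d(v,\tau_a^{2T}v')\ge\sum_{j=T+1}^{2T}(mT+1-j)\ge\Bigl(m-\frac32\Bigr)T^2\ge\frac{mT^2}4 .
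\]
Therefore $x_v-2Tt\le(M_a^{2T}x)_v\le x_v-mT^2/4$, and $t\ge mT/8$.
\end{proof}

\begin{theorem}
\label{thm:main2}
For all $m\ge2$ and $0<\eps\le\kappa$,
\[
\frac1{96}\sqrt{m_*\kappa\eps}\le\sup_{\Psi\in\setF}\delta(\Psi)\le60\sqrt{m_*\kappa\eps}.
\]
The lower bound holds even for families with all entries in $[-\kappa,\kappa]$.
\end{theorem}
\begin{proof}
By Proposition \ref{pro:bounded} and Theorem \ref{thm:upper2}, $\delta(\Psi)$ is at most $17\sqrt{12m\kappa\eps}$ and at most $12\kappa\le12\sqrt{(1+r)\kappa\eps}$. This gives the upper bound.

For the lower bound, let $k=\min\{m,\lceil r\rceil+1\}$, so that $m_*\le k\le3r$. Let $T=\lceil\sqrt{r/k}\rceil\le3\sqrt{r/k}$. Take the family of Proposition \ref{pro:lower2} with $k$ members, apply Proposition \ref{pro:lift}, and multiply all entries by $t=\kappa/(4kT^2)\le\eps$. Repeat a matrix if necessary to obtain $m$ members. The resulting family $\Psi$ has entries in $[-\kappa,\kappa]$, lies in $\setF$, and satisfies
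\[
\delta(\Psi)\ge\frac{tkT}8=\frac\kappa{32T}\ge\frac1{96}\sqrt{k\kappa\eps}.\qedhere
\]
\end{proof}

In particular, fix $\kappa=\ln9$ and let $\eps\to0$ with $m\ge1+\kappa/\eps$. The families just constructed have $\delta(\Psi)\ge\kappa/96$, although $\gamma(\Psi)\to0$ by Theorem \ref{thm:main1}.

The quantity $\delta$ also tells us by how much the judgements must be revised to produce an exact common eigenvector. We measure the distance between two families by $\max_a\|A_a-A_a'\|$.

\begin{proposition}
\label{pro:repair}
The distance from a family $\Psi$ of {\it SR}-matrices to the set of {\it SR}-families with a common eigenvector lies between $\delta(\Psi)/2$ and $2\delta(\Psi)$.
\end{proposition}
\begin{proof}
Suppose that a family at distance $t$ has a common eigenvector $x$. Since $|\lambda(A_a)-\lambda(A'_a)|\le t$, we get $\|\hat A_ax-x\|\le2t$, which gives the lower bound.

For the upper bound, scale so that $\delta=\delta(\Psi)$ is attained at $x=\zero$. Every row maximum of $A_a$ is then within $\delta$ of $\lambda(A_a)$. Let $c_a\ge0$ be the least row maximum, and truncate the entries of $A_a$ to $[-c_a,c_a]$. This preserves skew-symmetry and moves no entry by more than $2\delta$. All row maxima now equal $c_a$, so $\zero$ is a common eigenvector.
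\end{proof}

\section{The Distance to Commuting Matrices}
\label{sec:lin}

By Theorem \ref{thm:main2} and Proposition \ref{pro:repair}, every pair in $\mathcal F(2,\kappa,\eps)$ is within $O(\sqrt{\kappa\eps})$ of an {\it SR}-pair with a globally optimal vector. One might hope to make the new pair commute. Indeed, {\it SR}-matrices are the matrices fixed by the max-plus conjugation $A\mapsto-A^T$, so they are natural counterparts of the Hermitian matrices in Lin's theorem. We show that this is impossible. As in Voiculescu's example for unitary matrices \cite{Voiculescu}, the construction starts from a shift and a slowly varying diagonal matrix.

\begin{theorem}
\label{thm:lin}
For every integer $k\ge1$, there are {\it SR}-matrices $A,B$ of order $9(k+2)$, with entries in $[-8,8]$, such that $\|AB-BA\|=1/k$ and
\[
\max\{\|A-A'\|,\|B-B'\|\}\ge1/2
\]
for all real matrices $A',B'$ with $A'B'=B'A'$.
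\end{theorem}
\begin{proof}
Define $P$ and $Q$ on the index set $\{*,0,1,\dots,k\}$. In both matrices the $(*,*)$ entry is $8$, and the other entries of row $*$ and column $*$ are $6$. Put
\[
P(i,i+1)=8\quad(0\le i<k),\qquad Q(i,i)=7+i/k\quad(0\le i\le k),
\]
and let all remaining entries be $4$. In both $PQ$ and $QP$, the $(*,*)$ entry is $16$ and the other entries of row $*$ and column $*$ are $14$. Further,
\[
(PQ)(i,i+1)=15+\frac{i+1}k,\qquad(QP)(i,i+1)=15+\frac ik ,
\]
and all remaining entries are $12$. So $\|PQ-QP\|=1/k$. In each of the displayed entries, all terms of the maximum but one are at most $12$.

Let $A,B$ be obtained from $M_1=P$ and $M_2=Q$ by \eqref{eq:lift}, with $R=4$. Then $\|AB-BA\|=1/k$. Consider the entry in position $((g,i),(h,i+1))$, where $g,h\in\ZZ_3^2$ and $0\le i<k$. In $AB$ it is attained at the intermediate index $(f,i+1)$, where $f=(g_1+1,h_2-1)$. In $BA$ it is attained at $(f',i)$, where $f'=(h_1-1,g_2+1)$. In both cases this term exceeds all others by at least $3$.

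Suppose that $A',B'$ commute and lie at distance less than $1/2$ from $A,B$. The same terms attain the maxima, so
\begin{multline*}
A'\bigl((g,i),(f,i+1)\bigr)+B'\bigl((f,i+1),(h,i+1)\bigr)\\
=B'\bigl((g,i),(f',i)\bigr)+A'\bigl((f',i),(h,i+1)\bigr).
\end{multline*}
For $a=1,2$, let $E_a$ be the set of pairs $(u,v)$ of elements of $\ZZ_3^2$ with $v_a-u_a=1$. Average the last equation over all $g$ and $h$. Each of $(g,f)$ and $(f',h)$ is uniformly distributed on $E_1$, so the terms involving $A'$ cancel. Each of $(f,h)$ and $(g,f')$ is uniformly distributed on $E_2$. We obtain $\beta_{i+1}=\beta_i$, where $\beta_i$ is the mean of $B'((u,i),(v,i))$ over $(u,v)\in E_2$. Hence $\beta_0=\beta_k$. But $|\beta_0-7|<1/2$ and $|\beta_k-8|<1/2$, a contradiction.
\end{proof}

Multiplying all entries by $(\ln9)/8$ gives examples whose judgements lie between $1/9$ and $9$.

\section{Conclusions and Future Work}
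\label{sec:conclus}

We have shown that the link between commutativity and global optimality found in \cite{BMS} is stable under errors in the judgements, uniformly in the numbers of alternatives and criteria. The worst-case loss of optimality has order $\sqrt{\kappa\eps}\,\ln m_*$ (Theorem \ref{thm:main1}), while the worst-case error of a common eigenvector has the larger order $\sqrt{m_*\kappa\eps}$ (Theorem \ref{thm:main2}). Commutativity itself is not uniformly stable, even for two criteria (Theorem \ref{thm:lin}).

We have not optimised the constants, and the families used for the lower bounds in Theorems \ref{thm:main1} and \ref{thm:main2} have very large order. For problems with few alternatives, Proposition \ref{pro:linear} is the more useful estimate. It remains open how many alternatives are needed before the factor $\ln m_*$ appears. We also do not know the worst-case distance to a family with a globally optimal vector. Since $\gamma$ is $2$-Lipschitz, that distance lies between $\gamma(\Psi)/2$ and $2\delta(\Psi)$, so our results determine its order for bounded $m$ but not as $m$ grows.

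\end{document}
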